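# RECOVERING A ONE-DIMENSIONAL DYNAMICAL SYSTEM FROM THE NOISE OF ITS DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an expanding interval map can be recovered from one histogram of one orbit, although its invariant density does not determine it. The information lies in the sampling error. Consider $n$ points, bins of width $b\ge 1/n$, and a class of exponentially mixing maps of regularity $s=\nu+1$ whose densities are bounded below and have regularity $\nu>0$. If $nb^{2\nu+1}$ is small, we estimate the map pointwise with error $b^{3s/(2s+1)}+nb^{2s}$, up to logarithms. When the number of bins is odd and at most $n^{1/4}(\log n)^{-5}$, and the constant defining the class is large enough, we prove that this rate is minimax up to logarithms, and that no estimator is uniformly consistent once $nb^{2\nu+1}\ge(\log n)^2$. For $\nu>3/2$, this places the threshold for recovery at the optimal bandwidth of density estimation.

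**Mathematics Subject Classification.** 37E05, 37M10, 60F05, 62G05, 62G07.

*Keywords and phrases:* Dynamical systems, histogram, inverse Frobenius–Perron problem, minimax rate, local limit theorem.

## 1. Introduction

Let $T$ be an expanding map of $I=[0,1)$ with invariant density $f$. Let $X_k=T^kX_0$, where $X_0$ has density $f$. For the kernel estimate $\hat f(x)=(nb)^{-1}\sum_{k<n}K((x-X_k)/b)$, Prieur [13] proved that, at non-periodic continuity points,

$$Y_n(x):=\sqrt{nb}\,\big(\hat f(x)-\mathbf E\hat f(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ f(x)\int K^2\Big).\tag{1.1}$$

If $f$ has regularity $\nu$ and $K$ has a suitable order, the bias is negligible as soon as

$$\rho:=nb^{2\nu+1}$$

tends to zero. Rates of convergence for $\hat f$ are also studied in [2, 9].

The estimate seems to have forgotten the dynamics. It ignores the order of the points, its target $f$ is shared by infinitely many maps, and the limit (1.1) is that of an independent sample. We ask whether $T$ can nevertheless be read from it.

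The starting point is that the errors at $x$ and at $T(x)$ are correlated. The pairs $(X_k,X_{k+1})$ contribute

$$f(x)\int K(t)\,K\big(T'(x)t\big)\,\mathrm dt+o(1)\tag{1.2}$$

to $\mathrm{Cov}(Y_n(x),Y_n(Tx))$. For the doubling map, an irrational $x$ and $K=\mathbf 1_{[-1/2,1/2]}$, this tends to $1/2$. The other lags contribute $o(1)$, as in Lemmas 3.2 and 3.3 of [13]. So the diagonal covariance in the multivariate form of Theorem 4.3 of [13] requires that no evaluation point be an iterate of another. The one-point statement (1.1) is not affected.

The exact graph of $\hat f$ would return the set of sample points by deconvolution. We therefore read the estimate at its own resolution, with the window kernel. Let $N$ be an integer, $b=1/N$ and $I_i=[ib,(i+1)b)$. *The only observation is the histogram*

$$\hat f_i=\frac1{nb}\,\#\{0\le k<n:\ X_k\in I_i\},\qquad 0\le i<N.\tag{1.3}$$

For the class of Section 2, with maps of regularity $s=\nu+1$, we prove the following.

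- If $N\le n$ and $\rho$ is small, then $T(x_0)$ can be estimated with error $O(b^{3s/(2s+1)}(\log n)^3+nb^{2s})$. As $\rho\to0$, this is much smaller than one bin (Theorem 4.1).
- If $N$ is odd, $N^4(\log n)^{20}\le n$ and the class constant is large enough, this rate cannot be improved beyond logarithms. Moreover, no estimator is uniformly consistent when $\rho\ge(\log n)^2$ (Theorem 4.2).

Thus, for $\nu>3/2$ and up to logarithms, the map can be recovered exactly when the estimate is undersmoothed. With the bins held fixed, a longer orbit eventually makes recovery impossible. We do not claim optimality for narrower bins, and for $\nu\le3/2$ we do not locate the threshold.

Finding a map from its invariant density is the inverse Frobenius–Perron problem, whose solution is far from unique [12]. Methods that fit a model to the histogram of an orbit [3] inherit this difficulty. Known remedies add data: a sequence of evolving densities [5, 11], measures in time-delay coordinates [4], or the law of the observation times [18]. The dependence of the limiting empirical process on $T$ is classical [6], but we know of no earlier result that recovers $T$ from a single histogram.

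Two of our devices come from the estimation of a variance function in regression [17]: we remove the unknown mean by taking differences, and we hide a covariance in a random mean. The lower bounds also need a local limit theorem in growing dimension for an unbounded number of correlated counts. We prove it by the spectral method used in [14] for one observable; see [1] for related results under local dependence.

Section 2 defines the class of maps and Section 3 studies the correlations of the histogram. Section 4 states the main results and proves the upper bound. Section 5 gives examples, which are used in Section 6 for the lower bounds. The local limit theorem is proved in the appendix.

## 2. Definition of the class $\mathcal T_s$ of transformations

Fix $s>1$, $\kappa>1$ and $x_0\in(0,1)$. Put $\nu=s-1$ and $r=\lceil\nu\rceil$. A function is $C^a$ if its derivative of order $\lceil a\rceil-1$ is Hölder with exponent $a-\lceil a\rceil+1$. We write $\mathcal V(g)$ for the variation of $g$, $\|g\|_{\mathcal{BV}}=\mathcal V(g)+\|g\|_1$, and $\mathcal L$ for the Perron–Frobenius operator of $T$.

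The class $\mathcal T_s=\mathcal T_s(\kappa,x_0)$ consists of the maps $T:I\to I$ with the following properties.

- **(A1)** For each $k\ge1$, $I$ splits into finitely many intervals $J$, called laps, inside which $T^k$ is $C^1$, and $\sum_J\sup_J|(T^k)'|^{-1}\le\kappa$. Moreover $|T'|\ge1+1/\kappa$.
- **(A2)** There is an invariant density $f$ such that $\|\mathcal L^kg-f\int g\|_{\mathcal{BV}}\le\kappa(1-1/\kappa)^k\|g\|_{\mathcal{BV}}$ for all $k\ge0$ and all $g$ of bounded variation.
- **(A3)** $f\ge1/\kappa$ and $\|f\|_{C^\nu(I)}\le\kappa$.
- **(A4)** The points $x_0$ and $T(x_0)$ lie in $[1/\kappa,1-1/\kappa]$, and $T$ has $C^s$ norm at most $\kappa$ on $(x_0-1/\kappa,x_0+1/\kappa)$.

By (A2), $\mathcal V(f)\le\kappa$.

Throughout, $\ell=\log n$ and $n$ is large. The letters $c,C$ denote positive constants depending only on $s$, $\kappa$ and an arbitrary exponent $p>0$. An event is *likely* if its probability is at least $1-n^{-p}$. Since $p$ is arbitrary, we may intersect polynomially many likely events.

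## 3. Correlations of the histogram

In this section $T\in\mathcal T_s$, $N\le n$ and $\rho\le1$. In particular $\ell\asymp\log N$. Define

$$h=(b^3\ell^6)^{1/(2s+1)},\qquad m=h/b,\qquad \varepsilon=\rho+\ell^3/\sqrt m,\qquad W=[x_0-h,x_0+h].$$

Then $h\to0$, $m$ is at least a positive power of $N$, and $h^s=b\ell^3/\sqrt m$.

Let $\Delta$ be the forward difference operator. For $0\le i<N-r$, put

$$\psi_i=\sum_{a=0}^r(-1)^{r-a}\binom ra\mathbf 1_{I_{i+a}},\qquad Z_i=\sqrt{nb}\,\Delta^r\hat f_i=\frac1{\sqrt{nb}}\sum_{k<n}\psi_i(X_k).$$

By (A3), $|\mathbf EZ_i|\le C\sqrt\rho$. Let $\mathcal W$ be the set of $i$ such that $\psi_i$ is supported in $W$.

Let $\mathcal P$ be the set of polynomials $P(x)=\sum_{a=0}^rp_a(x-x_0)^a$ such that

$$p_a\in b^2\mathbb Z,\qquad |p_a|\le\kappa+1,\qquad p_0\in\big[\tfrac1{2\kappa},1-\tfrac1{2\kappa}\big],\qquad |p_1|\ge1+\tfrac1{2\kappa}.$$

This set has at most $N^C$ elements. Each satisfies $1+\frac1{4\kappa}\le|P'|\le C$ on $W$. We call $P$ *admissible* if $|P'(x_0)|\le|T'(x_0)|+\frac1{2\kappa}$.

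For $R\in\mathcal P\cup\{T\}$, $i\in\mathcal W$ and $0\le j<N-r$, set

$$\Gamma_{ij}(R)=N\int\psi_i(x)\,\psi_j(R(x))\,\mathrm dx.$$

For matrices with these indices, write $\langle A,B\rangle=\sum_{i,j}f_iA_{ij}B_{ij}$, where $f_i=\mathbf E\hat f_i$, and $\|A\|^2=\langle A,A\rangle$.

A matrix is *banded along $R$* if its entries are bounded by $C$ and vanish unless $|R(ib)-jb|\le Cb$. Such a matrix has $O(1)$ non-zero entries in each row and each column. The matrix $\Gamma(R)$ is banded along $R$.

**Lemma 3.1.** *Let $A$ be a deterministic matrix, banded along an admissible $P$. Then it is likely that*

$$\sum_{i,j}A_{ij}Z_iZ_j=\langle A,\Gamma(T)\rangle+O(\varepsilon m).$$

We deduce this from the next two lemmas. Write $Z_i^\circ=Z_i-\mathbf EZ_i$.

**Lemma 3.2.** *For $A$ as in Lemma 3.1, $\ \sum A_{ij}\mathbf EZ_i^\circ Z_j^\circ=\langle A,\Gamma(T)\rangle+O(\ell)$.*

**Lemma 3.3.** *For $A$ as in Lemma 3.1 and a deterministic $a\in\mathbb R^N$, it is likely that*

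$$\Big|\sum A_{ij}\big(Z_i^\circ Z_j^\circ-\mathbf EZ_i^\circ Z_j^\circ\big)\Big|\le C\ell^3\sqrt m,\qquad \sqrt{nb}\,\Big|\sum a_i(\hat f_i-f_i)\Big|\le C\ell^2|a|_2.$$

*Proof of Lemma 3.2.* The quantity $\mathbf EZ_i^\circ Z_j^\circ$ is $N$ times the sum, over the lags $|k|<n$ and with weights $1-|k|/n$, of the covariances of $\psi_i(X_t)$ and $\psi_j(X_{t+k})$. By (A2), the lags $|k|>C\ell$ contribute $O(1)$ to the sum in the lemma. For each remaining lag, the products of the means contribute $O(Nmb^2)=O(1)$. We are left with the joint moments.

- *Study of the lag $1$.* Replacing $f$ by $f_i$ on the support of $\psi_i$ costs $O(\mathcal V(f))$ in total. This lag therefore contributes $\langle A,\Gamma(T)\rangle+O(1)$.

- *Study of the lags $k=0$ and $k\ge2$.* The contribution is at most
$$CN\,\mathrm{Leb}\{x\in W:|T^kx-P(x)|\le Cb\}.$$
For $k\ge2$ we have, on $W$, $|(T^k)'|\ge(1+\frac1\kappa)|T'|$ and $|P'|\le(1+\frac3{4\kappa})|T'|$. Hence $|(T^k-P)'|\ge c|(T^k)'|$, and this also holds for $k=0$. Each lap $J$ thus carries measure at most $Cb\sup_J|(T^k)'|^{-1}$. By (A1), the contribution is $O(1)$.

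- *Study of the lags $-k<0$.* The contribution is at most
$$CN\,\mathrm{Leb}\{y:T^ky\in W,\ |P(T^ky)-y|\le Cb\}.$$
On each interval $J\cap T^{-k}W$ we have $|(P\circ T^k-\mathrm{id})'|\ge c|(T^k)'|$. The contribution is again $O(1)$. □

*Proof of Lemma 3.3.* Sort the times by their residue modulo $q=\lceil C'\ell\rceil$, and fix two residue classes. Up to exchanging them, the second is the first shifted by some $d\in[0,q/2]$. This groups the times into at most $Cn/\ell$ pairs; incomplete pairs at the ends are completed by stationarity. Let $(\xi_t,\xi_t')$ be the bins visited at the $t$-th pair of times.

For every Borel set $B$,

$$\mathbf P(X_0\in I_i,\ X_d\in I_j,\ X_q\in B)=\int_B\mathcal L^{q-d}\big(\mathbf 1_{I_j}\mathcal L^d(\mathbf 1_{I_i}f)\big).$$

By (A2), this is within $C(1-1/\kappa)^{q/2}$ of $\mathbf P(X_0\in I_i,X_d\in I_j)\,\mathbf P(X_q\in B)$. All later pairs are functions of $X_q$. Sum over $i,j$ and over the pairs. For $C'$ large, the sequence $(\xi_t,\xi'_t)$ is then within $n^{-p-3}$ of an i.i.d. sequence in total variation.

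Put $\psi_i^\circ=\psi_i-\int\psi_if$ and $G(x,y)=\sum A_{ij}\psi_i^\circ(x)\psi_j^\circ(y)$, so that $|G|\le C$. The two classes contribute $(nb)^{-1}\sum_{t,t'}G(\xi_t,\xi'_{t'})$ to the quadratic form. The previous bound allows us to assume that the pairs are independent, both in this sum and in its expectation.

We use Freedman's inequality [7]. It implies that a martingale with increments bounded by $\Lambda$ and total conditional variance at most $v$ is likely to stay below $C(\sqrt{v\ell}+\Lambda\ell)$ in absolute value.

First, it is likely that all partial sums $\sum_{t<t'}\psi_i^\circ(\xi_t)$ are bounded by $\Lambda=C\ell\sqrt{nb}$. Stop the process when this fails. The sum over $t<t'$ is then a martingale in $t'$. Its increments are at most $C\Lambda$ and have conditional variances at most $C\Lambda^2h$. Since $nh\ge m\ge\ell^2$, it is likely to be at most

$$C\Lambda\sqrt{nh}=C\ell\,nb\sqrt m.$$

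The sum over $t>t'$ is treated symmetrically. The terms with $t=t'$ are independent and bounded, with second moments $O(h)$. Their sum is likely to be within $C\sqrt{nh}\le Cnb\sqrt m$ of its mean. Adding the $q^2$ pairs of classes gives the first bound.

For the second bound, the function $\sum a_i\mathbf 1_{I_i}$ is bounded by $|a|_2$ and has variance at most $Cb|a|_2^2$. Its centred sum over one class is likely to be at most $C\ell\sqrt{nb}\,|a|_2$. Add the $q$ classes. □

*Proof of Lemma 3.1.* Write $Z=Z^\circ+\mathbf EZ$. The part that is quadratic in $Z^\circ$ is covered by Lemmas 3.2 and 3.3. The part that is quadratic in $\mathbf EZ$ is $O(\rho m)$. The cross terms are linear forms with $|a|_2\le C\sqrt{\rho m}$, so they are likely to be $O(\ell^2\sqrt m)$. □

The next lemma shows that $\Gamma(R)$ locates $R$ to within a fraction of a bin. We write $\|\cdot\|_W$ for the supremum norm on $W$.

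**Lemma 3.4.** *There is $c_1=c_1(s,\kappa)>0$ such that $\|\Gamma(T)\|^2\ge2c_1m$. Moreover, for $R,\tilde R\in\mathcal P\cup\{T\}$ and $P,Q\in\mathcal P$,*

$$\max_{i,j}|\Gamma_{ij}(R)-\Gamma_{ij}(\tilde R)|\le CN\|R-\tilde R\|_W,\tag{3.1}$$

$$\|\Gamma(P)-\Gamma(Q)\|^2\ge cm\min\big(1,N\|P-Q\|_W\big)^2.\tag{3.2}$$

*Proof.* The values $\psi_j(R(x))$ and $\psi_j(\tilde R(x))$ differ only if $R(x)$ is within $\|R-\tilde R\|_W$ of a jump of $\psi_j$. This gives (3.1).

Let $M_{ij}(R)=N\,\mathrm{Leb}(I_i\cap R^{-1}I_j)$. Then $\Gamma(R)$ is obtained from $M(R)$ by applying $\Delta^r$ in each index.

If a sequence $(e_i)$ has $O(1)$ non-zero terms, every index is followed within distance $O(1)$ by $r$ consecutive zeros. Solving backwards from these zeros expresses $e_i$ as a bounded combination of $O(1)$ neighbouring terms of $\Delta^re$. Apply this to the rows and then to the columns of $E=M(P)-M(Q)$. We obtain

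$$\|\Gamma(P)-\Gamma(Q)\|^2\ge c\sum_{i:\,|ib-x_0|\le h/2}\ \sum_jE_{ij}^2.$$

The same argument applies to $M(T)$, whose rows sum to $1$. This proves the first assertion.

Put $\delta=N\|P-Q\|_W$. The degrees are bounded, so the middle half of $W$ contains an interval of length $ch$ on which, say, $P-Q\ge c\delta b$. Let $I_i$ be a bin in this interval. The image $Q(I_i)$ has length at least $(1+\frac1{4\kappa})b$. It therefore contains a point $j_0b$ at distance at least $b/(8\kappa)$ from its ends. Hence

$$-\sum_{j<j_0}E_{ij}=N\,\mathrm{Leb}\{x\in I_i:Q(x)<j_0b\le P(x)\}\ge c\min(1,\delta).$$

This sum has $O(1)$ non-zero terms, and there are at least $cm$ such bins. This gives (3.2). □

## 4. Estimation of the map

For $P\in\mathcal P$, define the contrast

$$\mathcal C(P)=2\sum_{i,j}\Gamma_{ij}(P)Z_iZ_j-\sum_{i,j}\hat f_i\,\Gamma_{ij}(P)^2.$$

The iterates of $T$ also leave correlations in the histogram. They are steeper than $T$, so we keep only the flattest curves that are detected. Let

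$$\mathcal P_1=\{P\in\mathcal P:\mathcal C(P)\ge c_1m\},\qquad \alpha=\min_{P\in\mathcal P_1}|P'(x_0)|.$$

Let $\hat P$ maximise $\mathcal C$ among the $P\in\mathcal P_1$ with $|P'(x_0)|\le\alpha+\frac1{4\kappa}$. Our estimator is $\hat T_n=\hat P(x_0)$, with $\hat T_n=0$ if $\mathcal P_1$ is empty. It depends only on the histogram and on $s,\kappa,x_0$.

**Theorem 4.1.** *Let $s>1$, $\kappa>1$ and $p>0$. There are positive constants $c_0,C,n_0$ such that, if $n\ge n_0$, $N\le n$ and $\rho\le c_0$, then*

$$\sup_{T\in\mathcal T_s}\mathbf P\Big(|\hat T_n-T(x_0)|>C\big(b^{3s/(2s+1)}\ell^3+nb^{2s}\big)\Big)\le n^{-p}.$$

**Theorem 4.2.** *Let $s>1$, $x_0\in(0,1)$ and $\kappa\ge\kappa_0(s,x_0)$. Suppose that $N=N_n\to\infty$ is odd and that $N^4\ell^{20}\le n$. Put*

$$\delta_n=\begin{cases}1/10&\text{if }\rho\ge\ell^2,\\[2pt] \ell^{-6}\big(b^{3s/(2s+1)}+nb^{2s}\big)&\text{if }\rho<\ell^2.\end{cases}$$

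*Then every sequence of estimators $\tilde T_n$ based on the histogram satisfies*

$$\liminf_{n\to\infty}\ \sup_{T\in\mathcal T_s}\mathbf P\big(|\tilde T_n-T(x_0)|\ge\delta_n\big)\ge\frac12.$$

The two theorems combine as follows.

**Corollary 4.3.** *Let $\nu>3/2$ and $\kappa\ge\kappa_0$. Let $N=n^{\beta+o(1)}$ be odd, with $0<\beta<1$.*

- *If $\beta<1/(2\nu+1)$, no estimator of $T(x_0)$ is uniformly consistent on $\mathcal T_s$.*
- *If $\beta>1/(2\nu+1)$, the error of $\hat T_n$ is $o(b)$ in probability, uniformly on $\mathcal T_s$.*
- *If $1/(2\nu+1)<\beta<1/4$, the minimax rate is $b^{3s/(2s+1)}+nb^{2s}$, up to logarithms.*

**Example 4.1.** For $\nu=2$, the threshold is the familiar bandwidth $n^{-1/5}$. For $1/5<\beta<1/4$, the minimax rate is $b^{9/7}+nb^6$. The two terms exchange roles at $\beta=7/33$.

*Proof of Theorem 4.1.* Round the coefficients of the Taylor polynomial of $T$ at $x_0$. This gives an admissible $P_*\in\mathcal P$ with

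$$\|P_*-T\|_W\le Ch^s\le Cb\varepsilon,\qquad |P_*'(x_0)-T'(x_0)|\le b^2.$$

Put $\delta_P=N\|P-P_*\|_W$. By (3.1), for $P\ne P_*$ the matrix $(\Gamma(P)-\Gamma(P_*))/\delta_P$ is the sum of a matrix banded along $P$ and a matrix banded along $P_*$.

Apply Lemma 3.1 to these matrices and to the matrices $\Gamma(P)$. Use the second bound of Lemma 3.3 to replace $\hat f_i$ by $f_i$. It is then likely that, for all admissible $P$,

$$\mathcal C(P)=2\langle\Gamma(P),\Gamma(T)\rangle-\|\Gamma(P)\|^2+O(\varepsilon m),\tag{4.1}$$

$$\mathcal C(P)-\mathcal C(P_*)=-\|\Gamma(P)-\Gamma(P_*)\|^2+O(\delta_P\,\varepsilon m).\tag{4.2}$$

In (4.2) we have absorbed the term $2\langle\Gamma(P)-\Gamma(P_*),\Gamma(T)-\Gamma(P_*)\rangle$ by means of (3.1). We work on this event, with $c_0$ small.

- *Detection.* By (4.1) and Lemma 3.4, $\mathcal C(P_*)\ge2c_1m-C\varepsilon m\ge c_1m$. Thus $P_*\in\mathcal P_1$ and $\alpha\le|T'(x_0)|+b^2$. All the polynomials that compete in the definition of $\hat P$ are therefore admissible.

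- *Localisation.* Let $P\in\mathcal P_1$ be admissible. By (4.1), $\langle\Gamma(P),\Gamma(T)\rangle\ge c_1m/4$. The two bands must then meet in at least $cm$ rows, so $|P-P_*|\le Cb$ at $cm$ grid points of $W$. Choose $r+1$ of these points at mutual distances at least $ch$. Lagrange interpolation gives
$$\delta_P\le C,\qquad |P'(x_0)-P_*'(x_0)|\le C/m.$$
In particular $\alpha\ge|P_*'(x_0)|-C/m$, so $P_*$ is among the competitors.

- *Conclusion.* We have $\mathcal C(\hat P)\ge\mathcal C(P_*)$ and $\delta_{\hat P}\le C$. By (4.2) and (3.2), $cm\delta_{\hat P}^2\le C\delta_{\hat P}\,\varepsilon m$. Hence
$$\|\hat P-T\|_W\le Cb\varepsilon=C(h^s+nb^{2s}),$$
and $h^s\le b^{3s/(2s+1)}\ell^3$. □

**Remark 4.1.** The last bound holds on all of $W$. By a union bound, the same rate holds uniformly on any interval of points $x_0$ at which (A4) is satisfied.

**Remark 4.2.** The Hölder condition on $f$ was used only to bound $\mathbf EZ$. Bounded variation alone gives $\sum_i(\mathbf EZ_i)^2\le Cnb$. So if $N\le n\le N^{1+\nu/(2s+1)}$, the error is $O(b^{3s/(2s+1)}\ell^3)$ without that condition. This allows densities with jumps, even on a dense set.

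**Remark 4.3.** For an independent sample with density $f$, only the lag $0$ appears in Lemma 3.2. Under the conditions of Theorem 4.1, it is then likely that $\mathcal P_1$ is empty. One histogram thus distinguishes an orbit from an independent sample with the same density.

## 5. Examples of dynamical systems in the class $\mathcal T_s$

Every $C^s$ expanding circle map with $s\ge2$ and $T(x_0)\ne0$ belongs to $\mathcal T_s$ for large $\kappa$. Condition (A1) follows from bounded distortion, and (A2), (A3) are classical properties of the transfer operator (see e.g. [16]). The lower bounds use a family of such maps that is close to the doubling map, and for this family any $s>1$ is allowed.

From now on $I$ is the circle, $\mathcal V$ is the variation on the circle, and $g^\circ=g-\int g$. We assume that $N$ is odd and $N^4\ell^{20}\le n$. Constants now depend on $s$ only.

### 5.1. Perturbations of the doubling map

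Let $T_0x=2x$ and

$$T=F^{-1}\circ S\circ F,\qquad S=T_0\circ H^{-1},\qquad H=\mathrm{id}+u,\qquad u(x+\tfrac12)=-u(x),$$

where $F$ is an increasing diffeomorphism of the circle. Put $y_i=F(ib)$. We assume that, for some integer $i_0$ and some $\eta\le\ell^{-3}$,

$$\|u\|_\infty\le\eta b,\qquad \mathcal V(u')\le\eta,\qquad |y_i-y_i^0|\le\eta b,\quad\text{where }y_i^0=(i+i_0)b.\tag{5.1}$$

Let $L$ and $L_0$ be the Perron–Frobenius operators of $S$ and $T_0$. Then $Lg=L_0(H'\cdot g\circ H)$, so $L1=1$. Since $L_0$ divides the variation by at least $2$, we have $\mathcal V(Lg)\le\frac23\mathcal V(g)$. Cutting the series after $C\ell$ terms gives, for $1\le q\le\infty$,

$$\sum_{k\ge0}\|L^kg^\circ\|_q\le C\ell\|g\|_q+n^{-10}\mathcal V(g).\tag{5.2}$$

Thus $S$ preserves Lebesgue measure and $T$ has density $F'$. Suppose that $u$ and $F-\mathrm{id}$ have bounded $C^s$ norms and that $\|F'-1\|_{\mathcal{BV}}$ is small. Then $T$ satisfies (A1)–(A3) with a uniform $\kappa$: the contraction of $\mathcal V$ gives (A2), and bounded distortion gives (A1).

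The points $U_k=F(X_k)$ form a stationary orbit of $S$. The histogram is equivalent to the vector of cumulative counts

$$Q=(Q_i)_{1\le i<N},\qquad Q_i=\#\{k<n:U_k\in[y_0,y_i)\}.$$

Its mean is $n\pi$, where $\pi_i=y_i-y_0$. For $t\in\mathbb C^{N-1}$, put $\theta_t=\sum t_i\mathbf 1_{[y_0,y_i)}$.

We use Gordin's decomposition [8]. For $g$ of bounded variation, let

$$\chi=\sum_{k\ge0}L^kg^\circ,\qquad D(g)=\chi-(L\chi)\circ S.$$

Then $LD(g)=0$, $\|D(g)\|_{\mathcal{BV}}\le C\mathcal V(g)$, and $g^\circ=D(g)+(L\chi)\circ S-L\chi$. The linear map $D$ vanishes on constants and on coboundaries, and $D(g)=g$ if $Lg=0$. For real $g$,

$$\int D(g)^2=\int (g^\circ)^2+2\sum_{k\ge1}\int g^\circ L^kg^\circ.\tag{5.3}$$

The asymptotic covariance $\Sigma$ of $Q/\sqrt n$ is given by $t^\top\Sigma t=\int D(\theta_t)^2$. Its entries are bounded. We write $\|t\|=\|D(\theta_t)\|_2$. A subscript or superscript $0$ refers to the case $u=0$, $y_i=y_i^0$.

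### 5.2. The covariance and the law of the counts

**Lemma 5.1.** *Under (5.1),*

$$|t|_2\le C\sqrt N\,\|t\|,\qquad |t|_1\le CN\|t\|,\qquad \|D(\theta_t)\|_\infty\le C\ell\sqrt N\,\|t\|.\tag{5.4}$$

*Suppose moreover that $y_i=y_i^0$ for all $i$, and that $u$ vanishes on all but $m$ of the half-bins $J_p=[pb/2,(p+1)b/2]$. Then the Hilbert–Schmidt norm satisfies*

$$\|\Sigma_0^{-1/2}\Sigma\,\Sigma_0^{-1/2}-\mathrm{Id}\|_{HS}\le C\ell\eta\sqrt m+C/n.\tag{5.5}$$

*Proof.* It is enough to take $t$ real. In the unperturbed case, $\chi_0$ and $\chi_1=L_0\chi_0$ are constant on bins, and

$$D_0(x)=\tfrac12\big(\chi_0(x)-\chi_0(x+\tfrac12)\big),\qquad \chi_1(T_0x)=\tfrac12\big(\chi_0(x)+\chi_0(x+\tfrac12)\big).$$

Let $d_p$ be the value of $D_0$ on $J_p$, so that $\|t\|_0^2=\frac b2\sum d_p^2$.

Since $N$ is odd, exactly one of $pb/2$ and $pb/2+1/2$ is a grid point. The jumps of $\chi_0$ and of $\chi_1\circ T_0$ at $pb/2$ are therefore fixed bounded multiples of $d_p-d_{p-1}$. The $-t_i$ are jumps of $\chi_0-\chi_1$. Hence $|t|_2^2\le C\sum d_p^2\le CN\|t\|_0^2$.

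Let $\tilde\chi_0,\tilde\chi_1$ be obtained from $\chi_0,\chi_1$ by moving each jump from $y_i^0$ to $y_i$. Then $\theta_t=\tilde\chi_0-\tilde\chi_1+\text{const}$. The function $D_*=(H^{-1})'\cdot D_0\circ H^{-1}$ satisfies $LD_*=L_0D_0=0$. Consequently

$$D(\theta_t)=D_*+D(w),\qquad w=(\tilde\chi_0-\chi_0)-(\tilde\chi_1\circ S-\chi_1\circ T_0)-(D_*-D_0).$$

The first two brackets are sums of jumps, each multiplied by the indicator of an interval of length at most $2\eta b$. The third equals $\sum d_p\big(\mathbf 1_{H(J_p)}(H^{-1})'-\mathbf 1_{J_p}\big)$. So $w=\sum d_pw_p$, where $w_p$ does not depend on $t$, is supported within distance $b$ of $J_p$, and satisfies

$$\|w_p\|_\infty+\mathcal V(w_p)\le C,\qquad \|w_p\|_1\le C\eta b.$$

It follows that

$$\|w\|_2\le C\sqrt\eta\,\|t\|_0,\qquad \|w\|_\infty\le C\sqrt N\|t\|_0,\qquad \mathcal V(w)\le CN\|t\|_0.$$

Also $\|D_*\|_2=(1+O(\eta))\|t\|_0$ and $\|D_*\|_\infty\le C\sqrt N\|t\|_0$. Since $\ell\sqrt\eta\to0$, (5.2) gives $\|t\|=(1+o(1))\|t\|_0$, and then (5.4).

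Under the additional assumptions, $\int w=0$ and at most $m$ of the $w_p$ are non-zero. By (5.3),

$$\|t\|^2-\|t\|_0^2=\Big(\int D_*^2-\int D_0^2\Big)+2\sum_{k\ge0}\int D_*L^kw+\int w^2+2\sum_{k\ge1}\int wL^kw.$$

The terms with $k>C\ell$ contribute $O(1/n)$ to (5.5). Each other term has the form $\frac b2\sum E_{pq}d_pd_q$, where $E$ has at most $m$ non-zero rows and $\sum_q|E_{pq}|\le C\eta$.

For the first term, $E$ is diagonal with entries $O(\eta)$. For the others, $E_{pq}=\frac2b\int g_qL^kw_p$ with $\sum_q|g_q|\le C$, and $\|L^kw_p\|_1\le C\eta b$. Thus $\|E\|_{HS}\le C\eta\sqrt m$ in each case.

The map $t\mapsto\sqrt{b/2}\,(d_p)$ is an isometry for $\|\cdot\|_0$. Restricting a form to a subspace, or symmetrising it, does not increase its Hilbert–Schmidt norm. This proves (5.5). □

**Proposition 5.2.** *Uniformly under (5.1), the law of $Q$ is at total variation distance $o(1)$ from that of a vector $\mathcal N(n\pi,n\Sigma)$ whose coordinates are rounded to the nearest integers.*

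The proof is in the appendix.

## 6. Proof of the lower bounds

We use the method of two priors [15]. Suppose that two priors on $\mathcal T_s$ give laws of $Q$ at total variation distance $o(1)$. Suppose also that they place $T(x_0)$ in two intervals at distance at least $2\delta_n$. Then the conclusion of Theorem 4.2 holds.

By Pinsker's inequality, two Gaussian laws with the same mean are at distance $o(1)$ if their covariances are $o(1)$-close in the sense of (5.5).

Let $a$ be a multiple of $b$ such that $2x_0+a$ is within $b$ of $1/3$, modulo $1$. We distinguish three cases, which can be treated along subsequences.

### 6.1. A local change of the map

Suppose that $\rho<\ell^2$ and $nb^{2s}\le b^{3s/(2s+1)}$. Then $N$ is at least a positive power of $n$. Redefine $h$ by $h^{2s+1}=b^3\ell^{-3}$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Take $F(x)=x+a$, and compare $u=0$ with

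$$u(x)=h^s\Big[\varphi\Big(\frac{x-x_0-a}h\Big)-\varphi\Big(\frac{x-x_0-a-1/2}h\Big)\Big].$$

Condition (5.1) holds with $\eta=h^s/b$, and both maps belong to $\mathcal T_s$ when $\kappa\ge\kappa_0$. The two vectors $\pi$ are equal.

In (5.5) we may take $m\le Ch/b$, which gives $\ell\eta\sqrt m\le C\ell^{-1/2}$. By Proposition 5.2, the two laws of $Q$ are at distance $o(1)$. The two values of $T(x_0)$ differ by $2h^s\ge2\delta_n$.

### 6.2. Hiding the covariance in the density

In the two other cases we take $u=0$ and compare two translation parameters $a$ and $a'$. Let $\Sigma_a$ be the covariance that corresponds to $F(x)=x+a$, that is, to $T(x)=2x+a$. Let $B$ be the covariance matrix of the Brownian bridge at the points $ib$. Thus $t^\top Bt=\|\theta^\circ\|_2^2$ for $\theta=\sum t_i\mathbf 1_{[0,ib)}$. We shall choose $a'$ and $\omega$ so that

$$-\omega B\le\Sigma_a-\Sigma_{a'}\le\omega B,\qquad \omega\le C\ell,\qquad \omega\ell\le C\rho.\tag{6.1}$$

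- *The case $\rho\ge\ell^2$.* Let $a'$ be a multiple of $b$ with $2x_0+a'$ within $b$ of $2/3$. We have $\mathcal V(\theta)\le2N\|\theta^\circ\|_2$. By (5.2) and (5.3), both covariances lie between $0$ and $C\ell B$. So (6.1) holds with $\omega=C\ell$.

- *The case $\rho<\ell^2$ and $nb^{2s}>b^{3s/(2s+1)}$.* Here $\rho\ge b^{1/2}$. Put $\eta=\rho\ell^{-5}$ and $a'=a+\eta b/2$. The term of lag $k$ in (5.3) is the quadratic form, in the values of $\theta^\circ$, of $b$ times the matrix
$$M_{ij}=N\,\mathrm{Leb}\{x\in I_i:\ 2^k\big(x+(1-2^{-k})a\big)\in I_j\}.$$
Replacing $a$ by $a'$ amounts to translating $I_i$ by at most $\eta b/2$. Each row therefore changes by at most $\eta$ in $\ell^1$ norm. The entries depend only on $j-2^ki$ modulo $N$, and $N$ is odd, so the same holds for the columns. The change thus has operator norm at most $\eta$. The lags beyond $C\ell$ are negligible, and (6.1) holds with $\omega=C\ell\eta$.

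Now draw a centred Gaussian vector $(\zeta_i)_{1\le i<N}$, with covariance

$$\frac{\omega B}n\ \text{ for the parameter }a,\qquad \frac{\omega B+\Sigma_a-\Sigma_{a'}}n\ \text{ for the parameter }a'.$$

Set $\zeta_0=\zeta_N=0$. Both covariances are at most $2\omega B/n$. With probability $1-o(1)$, for all $i$,

$$|\zeta_i|\le C\sqrt{\omega\ell/n},\qquad |\zeta_{i+1}-\zeta_i|\le C\sqrt{\omega\ell b/n}.\tag{6.2}$$

We condition on this event. On each bin, join $\zeta_i$ to $\zeta_{i+1}$ by a rescaled copy of a fixed smooth step function that is flat near its ends. The resulting function $\zeta$ satisfies

$$\|\zeta\|_{C^s}\le CN^s\sqrt{\omega\ell b/n}+o(1)=C\sqrt{\omega\ell/\rho}+o(1)\le C,\qquad \|\zeta''\|_\infty\le C\ell\sqrt{N^3/n}\to0.$$

Take $F(x)=x+a+\zeta(x)$ for the first prior and $F(x)=x+a'+\zeta(x)$ for the second. Condition (5.1) holds with $\eta$ replaced by $\ell^{-3}$, and the maps belong to $\mathcal T_s$ when $\kappa\ge\kappa_0$.

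Under the first prior, $T(x_0)=2x_0+a+O(\|\zeta\|_\infty)$, and similarly under the second. In both cases $\|\zeta\|_\infty=o(|a'-a|)$, where in the second case we use $\eta\ge\ell^{-5}b^{1/2}$. The values of $T(x_0)$ are therefore separated by at least $2\delta_n$.

It remains to compare the laws of $Q$. The perturbation $\zeta$ moves each $y_i$ by at most $\delta=C\ell/\sqrt n$. It changes $\theta_t$ by a function with $\mathbb L^2$ norm at most $\sqrt\delta\,|t|_2$ and variation at most $2|t|_1$. By (5.2) and (5.4), it changes $\|t\|$ by a relative amount $O(\ell\sqrt{N\delta}+n^{-9})$. The relative Hilbert–Schmidt change of $\Sigma$ is thus

$$O(\ell N\sqrt\delta)+o(1)=o(1).$$

Apply Proposition 5.2 for each $\zeta$, replace $\Sigma$ by $\Sigma_a$ or $\Sigma_{a'}$, and remove the conditioning (6.2). Each step costs $o(1)$ in total variation.

Since $\pi_i=ib+\zeta_i$, each prior now gives a rounded Gaussian vector with mean $(nib)_i$. The two covariances are

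$$n\omega B+n\Sigma_a\qquad\text{and}\qquad n(\omega B+\Sigma_a-\Sigma_{a'})+n\Sigma_{a'}.$$

They are equal. This completes the proof of Theorem 4.2. □

## Appendix A. A local limit theorem for the counts

We keep the setting of Section 5 and put $\Phi(t)=\mathbf E\exp(\mathrm i\,t\cdot(Q-n\pi))$. Proposition 5.2 rests on two estimates.

**Lemma A.1.** *Let $t\in\mathbb C^{N-1}$ with $|t|_1\le\ell^{-2}$, and write $D=D(\theta_t)$. Then*

$$\Phi(t)=\big(1+O(|t|_1)\big)\exp\Big(-\frac n2\,t^\top\Sigma t+O\big(n\ell\|D\|_\infty\|t\|^2\big)\Big)+O\big((3/4)^n\big).$$

**Lemma A.2.** *If $t$ is real and $(N\ell^2)^{-1}\le|t_i|\le4$ for some $i$, then $|\Phi(t)|\le e^{-N\ell^2}$.*

*Proof of Lemma A.1.* Let $L_Dg=L(e^{\mathrm iD}g)$. By Gordin's decomposition, $\Phi(t)=\int e^{\mathrm iL\chi}L_D^n(e^{-\mathrm iL\chi})$. Both $D$ and $L\chi$ have $\mathcal{BV}$ norm $O(|t|_1)$.

The perturbation theory of a simple isolated eigenvalue [10] gives

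$$\Phi(t)=\big(1+O(|t|_1)\big)\lambda^n+O\big((3/4)^n\big).$$

Here $L_D(1+v)=\lambda(1+v)$, with $\int v=0$ and $\mathcal V(v)\le C|t|_1$.

Put $g=(e^{\mathrm iD}-1-\mathrm iD)+(e^{\mathrm iD}-1)v$. Since $LD=0$, the eigenvalue equation gives

$$\lambda-1=\int g,\qquad v-Lv=Lg-(\lambda-1)(1+v).$$

The right-hand side of the second equation has mean zero. Its $\mathbb L^1$ norm is at most $C(\|t\|^2+\|D\|_\infty\|v\|_1)$, and its variation is at most $C|t|_1^2\le CN^2\|t\|^2$. By (5.2),

$$\|v\|_1\le C\ell\big(\|t\|^2+\|D\|_\infty\|v\|_1\big).$$

As $\ell\|D\|_\infty\le C/\ell$, we get $\|v\|_1\le C\ell\|t\|^2$. Hence $\log\lambda=-\frac12\int D^2+O(\ell\|D\|_\infty\|t\|^2)$. □

*Proof of Lemma A.2.* Write $\theta=\theta_t$ and $L_\theta g=L(e^{\mathrm i\theta}g)$. Let $\mathcal B=\{g:\|g\|_\infty\le1,\ \mathcal V(g)\le8N\}$. For $g\in\mathcal B$ we have $\|L_\theta g\|_\infty\le1$ and $\mathcal V(L_\theta g)\le\frac23(8N+2N)\le7N$.

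Let $k=\lceil C\ell\rceil$ with $C$ large, and $\epsilon=cN^{-3}\ell^{-4}$ with $c$ small. We claim that $\|L_\theta^{2k}g\|_\infty\le1-\epsilon$ for all $g\in\mathcal B$. This gives $L_\theta^{2k}\mathcal B\subset(1-\epsilon)\mathcal B$. The lemma follows, because $|\Phi(t)|=|\int L_\theta^n1|$ and $n\epsilon/k\ge cN\ell^{15}$.

Suppose that the claim fails for some $g$, and put $G=L_\theta^kg$. Since $|L_\theta^kG|\le L^k|G|\le\|G\|_1+\epsilon$, we have $\|G\|_2^2\ge1-4\epsilon$. Set $\Theta=\sum_{j<k}\theta\circ S^j$ and $R=e^{\mathrm i\Theta}g-G\circ S^k$. Then

$$\|R\|_2^2=\|g\|_2^2-\|G\|_2^2\le4\epsilon.\tag{A.1}$$

Let $z=2y_i^0$ and $J=[z-b/4,z+b/4]$. Each of the $2^k$ inverse branches $v$ of $S^k$ on $J$ has derivative $(1+o(1))2^{-k}$. We single out two types of branches.

- *Type 0:* none of the intervals $S^jv(J)$, $0\le j<k$, contains one of the points $y_l$.
- *Type 1:* the only exception is that $S^{k-1}v(J)$ contains $y_i$, between the images of $z-b/8$ and $z+b/8$.

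We show that each type contains at least $2^k/5$ branches. Under $T_0$, one preimage of $J$ is centred at $y_i^0$, and the other lies in the middle quarter of a bin. The first has in turn a preimage in the middle quarter of a bin.

Since $N$ is odd, the $2^j$ preimages under $T_0^j$ of a middle quarter occupy the relative positions

$$2^{-j}\big(l+[\tfrac38,\tfrac58]\big),\qquad 0\le l<2^j,$$

in their bins, once each. A proportion at most $16\eta$ of them comes within $3\eta b$ of the grid. The inverse branches of $S^j$ are within $2\eta b$ of those of $T_0^j$, and each $y_l$ is within $\eta b$ of the grid. The two types therefore have proportions at least $\frac12(1-16\eta k)$ and $\frac14(1-16\eta k)$, and $\eta k\to0$.

Let $x\in[b/8,b/4]$ and let $v$ have type $e\in\{0,1\}$. Then $\Theta(v(z+x))-\Theta(v(z-x))=-et_i$. Hence

$$|G(z+x)-\exp(-\mathrm i\,et_i)\,G(z-x)|\le\mathcal V\big(g|_{v(J)}\big)+|R(v(z+x))|+|R(v(z-x))|.$$

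Square this inequality, integrate in $x$, and average over the branches of type $e$. By (A.1), the integral of the squared left-hand side is at most $C(\epsilon+2^{-k}N)\le C\epsilon$. Comparing $e=0$ with $e=1$ gives

$$|e^{\mathrm it_i}-1|^2\int_{b/8}^{b/4}|G(z-x)|^2\,\mathrm dx\le C\epsilon.$$

The integral is at least $b/8-4\epsilon\ge b/16$. So $t_i^2\le CN\epsilon$, which contradicts $|t_i|\ge(N\ell^2)^{-1}$ when $c$ is small. □

*Proof of Proposition 5.2.* Let $\gamma$ be the density of $\mathcal N(n\pi,n\Sigma)$. For $k\in\mathbb Z^{N-1}$, put $z=k-n\pi$ and $\tau=(n\Sigma)^{-1}z$. We consider only those $k$ with $n\|\tau\|^2\le N\ell$, and we show that uniformly

$$\mathbf P(Q=k)=(1+o(1))\,\gamma(k).\tag{A.2}$$

The entries of $\Sigma$ are bounded, so $\gamma(k)\ge e^{-CN\ell}$. Fourier inversion with an exponential tilt gives

$$\mathbf P(Q=k)=(2\pi)^{1-N}\int_{[-\pi,\pi]^{N-1}}\Phi(t-\mathrm i\tau)\,e^{-\mathrm it\cdot z-\tau\cdot z}\,\mathrm dt,\qquad \tau\cdot z=n\|\tau\|^2\ge0.$$

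- *Study of the region $n\|t\|^2\le N\ell^2$.* By (5.4), every complex $t'$ with $n\|t'\|^2\le4N\ell^2$ satisfies
$$|t'|_1\le C\ell^{-9},\qquad n\ell\|D(\theta_{t'})\|_\infty\|t'\|^2\le C\ell^5N^2/\sqrt n\le C\ell^{-5}.$$
By Lemma A.1, the integrand equals
$$(1+o(1))\exp\big(-n\|t\|^2/2-n\|\tau\|^2/2\big)+O\big((3/4)^n\big).$$
This region contributes $(1+o(1))\gamma(k)$.

- *Study of the region $n\|t\|^2>N\ell^2$.* Consider the entire function $a\mapsto\Phi(t+a\tau)$. For real $a\in[-2,2]$, the point $t+a\tau$ has coordinates in $[-4,4]$ and satisfies $n\|t+a\tau\|^2\ge N\ell^2/4$. Apply Lemma A.1 if its $\ell^1$ norm is at most $\ell^{-2}$, and Lemma A.2 otherwise. In both cases
$$|\Phi(t+a\tau)|\le3e^{-N\ell^2/16}.$$
For complex $a$ with $|a|\le2$, Lemma A.1 gives
$$|\Phi(t+a\tau)|\le\Phi\big(\mathrm i\,(\operatorname{Im}a)\,\tau\big)\le e^{CN\ell}.$$
The two-constants theorem on the lower half-disc of radius $2$ yields $|\Phi(t-\mathrm i\tau)|\le e^{-cN\ell^2}$. This region contributes $o(\gamma(k))$.

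This proves (A.2). For $x\in[-\frac12,\frac12]^{N-1}$, (5.4) gives $x^\top(n\Sigma)^{-1}x\le CN^2/n$. Therefore

$$\Big|\log\frac{\gamma(k+x)}{\gamma(k)}\Big|\le|\tau|_1+CN^2/n=o(1).$$

So the rounded Gaussian vector also gives mass $(1+o(1))\gamma(k)$ to $k$. By Markov's inequality for a $\chi^2$ variable with $N-1$ degrees of freedom, it gives total mass $1-o(1)$ to the points $k$ under consideration. The proposition follows. □
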